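# Denoising Past Zero: Deconvolution and Posterization by High-Density Sampling in Exchangeable Image Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting the noise from the reverse SDE of a diffusion model gives the high-density ODE, which has been observed to draw cartoons of very high likelihood from data containing no cartoons. We analyze this phenomenon for exact scores and exchangeable images. Pixels are independent given a random colour distribution, the *palette*. Its law is arbitrary with full support, subject to a tail condition when colours lie in $\mathbb R^k$ rather than on a torus. As the number of pixels grows, the sampler converges along subsequences to a flow driven by nonparametric maximum likelihood. On the torus this flow is unique and independent of the prior, and it runs the heat equation backwards on the clean palette for as long as that is possible. Once it is impossible, on either space, the palette that the model infers is singular at every later stage. On the circle it has finitely many colours. Our main theorem concerns the subsequent limit of zero noise: the log-likelihood per pixel diverges unless the original palette is a Gaussian convolution, of one specific variance, of a law of finite entropy. These results hold for every constant score weight above that of the probability-flow ODE, and this threshold is sharp.

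## 1 Introduction

Karczewski et al. (2025a) found that diffusion models contain images of far higher likelihood than their usual samples, and that these images are blank, blurry or cartoon-like. They reached them with the *high-density ODE* (HD-ODE), the drift of the reverse SDE. For Gaussian data this ODE finds the denoising mode. That case does not explain why flat colours should emerge from data that have none. We therefore ask: *what does the HD-ODE compute, and why is the likelihood of its output so high?*

We answer these questions for images with exchangeable pixels or patches. Such a model must infer the colour distribution of each image from the image itself. A sampler that removes too much noise makes the colours look more concentrated than they were. The model revises its inference and concentrates them further.

First, we identify the large-image limit of this feedback. The limit contains the ill-posed backward heat equation, but we prove that on the torus it is unique and stable.

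Next, we find a monotone quantity that separates two phases. In the first, the sampler can remove a Gaussian factor from the clean colour distribution. In the second, that factor is exhausted and the inferred colours lie on a set of measure zero. The transition is irreversible.

Finally, we show that the second phase leaves a trace at zero noise. The differential entropy of the output colours is $-\infty$, and the log-likelihood per pixel tends to $+\infty$. This happens even if every palette in the data has a smooth, bounded, positive density.

| Summary of contributions | Colour space | Result |
|---|---|---|
| Subsequential large-image limit | $\mathbb R^k$, $\mathbb T^k$ | Theorem 1 |
| Uniqueness and independence of the prior | $\mathbb T^k$ | Theorem 2 |
| Exact deconvolution while it is possible | $\mathbb T^k$ | Theorem 3(a) |
| Singular inferred palette afterwards | $\mathbb R^k$, $\mathbb T^k$ | Theorem 3(b) |
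| **Exact deconvolution or infinite likelihood** | $\mathbb R^k$, $\mathbb T^k$ | Theorem 4 |
| Flat colours at zero noise, for an open set of palettes | $\mathbb T^1$ | Proposition 1 |
| Finitely many colours at the exact mode | $\mathbb T^k$ | Proposition 2 |

Scores are exact throughout, and the number of pixels tends to infinity before the terminal noise tends to zero.

## 2 The large-image limit

### 2.1 Exchangeable images

An image has $n$ pixels with values in $M=\mathbb R^k$ or $M=\mathbb T^k=\mathbb R^k/\mathbb Z^k$. A "pixel" may be a patch of fixed size. Let $\varphi_s$ be the density of $\mathcal N(0,sI_k)$. On the torus we use periodic extensions and lift paths to $\mathbb R^k$, so convolution with $\varphi_s$ adds wrapped Gaussian noise.

A *palette* is a probability measure on $M$. A prior $\Pi$ on palettes defines the data distribution and its noisy versions:

$$
p_0=\int\mu^{\otimes n}\,\Pi(d\mu),\qquad
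p_s(y)=\int\prod_{i=1}^n(\mu*\varphi_s)(y_i)\,\Pi(d\mu).
$$

By de Finetti's theorem, every infinitely exchangeable model has this form.

**Standing assumption.** $\Pi$ has full support for the weak topology. If $M=\mathbb R^k$, then $\Pi$-almost every $\mu$ also satisfies $\mu(dx)\ge c_\mu e^{-|x|}dx$ for some $c_\mu>0$.

For example, $\Pi$ can be carried by a suitable countable dense family of smooth, bounded, positive densities.

Fix $t>0$ and a palette $\nu$ with finite second moment. Let $x_1,x_2,\dots$ be independent with law $\nu*\varphi_t$. When $\nu$ is drawn from $\Pi$, the vector $x=(x_1,\dots,x_n)$ is an ordinary sample of $p_t$. For $\gamma>0$ we solve, from $s=t$ downwards,

$$
\frac{d}{ds}y(s)=-\gamma\nabla\log p_s(y(s)),\qquad y(t)=x. \tag{1}
$$

The probability-flow ODE (Song et al., 2021) has $\gamma=\frac12$, and the HD-ODE has $\gamma=1$. A general linear schedule reduces to this one by dividing the state by $\alpha$ and using $s=\sigma^2/\alpha^2$ as time. We write

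$$\kappa=2\gamma-1 .$$

### 2.2 The palette flow

For a law $q$ with finite second moment, let

$$
U(s,q)=\max_\mu\int\log(\mu*\varphi_s)\,dq. \tag{2}
$$

If $q$ has a density, the maximizer is unique (Appendix A). We call it the *inferred palette*.

**Definition.** A *palette flow* is a process $(Y_s)_{0<s\le t}$, continuous in $L^2$, whose marginals $q_s$ have densities and whose paths satisfy

$$
\frac{d}{ds}Y_s=-\gamma\nabla u_s(Y_s),\qquad q_t=\nu*\varphi_t. \tag{3}
$$

Here $\hat\mu_s$ maximizes (2) for $q_s$, $f_s=\hat\mu_s*\varphi_s$ and $u_s=\log f_s$. We write $U_s=U(s,q_s)$.

**Theorem 1 (Large-image limit).** *Almost surely, every subsequence of image sizes has a further subsequence along which the empirical law of the $n$ pixel trajectories of (1) converges weakly to the law of a palette flow. Along it, for every $s\in(0,t]$:*

1. $\frac1n\log p_s(y(s))\to U_s$.
2. *The empirical colour distribution of a clean image drawn from $p_{0|s}(\cdot\mid y(s))$ converges weakly, in probability, to $\hat\mu_s$.*

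The proof is in Appendix B. Part 2 says that $\hat\mu_s$ is the palette obtained by stopping (1) at time $s$ and finishing with the exact reverse SDE.

**Theorem 2 (Universality).** *On $\mathbb T^k$ the palette flow is unique in law, and each $q_s$ depends continuously on $\nu$ in the weak topology. Hence the whole sequence in Theorem 1 converges, to a limit that does not depend on $\Pi$.*

The proof is in Appendix C. The constraint that $f_s$ be a Gaussian mixture limits its high frequencies just enough for Osgood's uniqueness criterion to apply.

## 3 Deconvolution and posterization

### 3.1 A monotone quantity

Let $H(q)=\int q\log q$ be the *negative* differential entropy, with $H(q)=+\infty$ if $q$ has no density. Define

$$
\Gamma_s=\mathrm{KL}(q_s\,\|\,f_s)=H(q_s)-U_s .
$$

This is the divergence from the current colours to the nearest distribution that a correctly noised image could have. Also put

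$$
\beta_s=s\,\mathbb E|\nabla u_s(Y_s)|^2,\qquad
g_s=-s\,\mathbb E\big[\Delta u_s(Y_s)+|\nabla u_s(Y_s)|^2\big].
$$

**Lemma 1 (Entropy identities).** *Every palette flow has $g_s\ge0$ and $\beta_s+g_s\le k$. Moreover,*

$$
U_s=U_t+\int_s^t\Big(\gamma\beta_r+\frac{g_r}2\Big)\frac{dr}r,
\qquad
\Gamma_s=\frac\kappa2\int_s^t g_r\,\frac{dr}r. \tag{4}
$$

*The limit $Y_0=\lim_{s\downarrow0}Y_s$ exists in $L^2$.*

The proof is in Appendix D. We call the law $q_0$ of $Y_0$ the *output palette*.

### 3.2 The two phases

**Theorem 3 (Deconvolution, then posterization).** *Let $0<s<t$.*

*(a) If $\gamma>\frac12$, $M=\mathbb T^k$ and $\nu=\rho*\varphi_{\kappa(t-s)}$ for a palette $\rho$, then $\hat\mu_s=\rho$ and $q_s=\rho*\varphi_s$.*

*(b) If $\gamma>\frac12$ and no such $\rho$ exists, then on either space, for every palette flow, $\hat\mu_s$ is supported on the zero set of a nonzero real-analytic function. This set is Lebesgue-null. It is discrete if $k=1$, and finite if $M=\mathbb T^1$.*

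*(c) If $\gamma\le\frac12$, then on either space every palette flow has $\hat\mu_s=\nu*\varphi_{|\kappa|(t-s)}$ and $q_s=\hat\mu_s*\varphi_s$.*

Here $\varphi_0=\delta_0$. The proof is in Appendix D.

If the hypothesis of (b) holds at $s$, it holds at every smaller time. If $\nu$ has no real-analytic density, it holds for every $s<t$.

> For grey levels on a circle and any non-analytic palette, an arbitrarily short run of the HD-ODE, followed by exact sampling, leaves finitely many grey levels in the large-image limit.

## 4 Likelihood at zero noise

Theorem 3 leaves open that the discreteness is harmless. The atoms of $\hat\mu_s$ could become denser as $s\downarrow0$ and converge to a smooth density. Our main theorem excludes this.

**Theorem 4 (Exact deconvolution or infinite likelihood).** *Let $\gamma>\frac12$. On either space, every palette flow satisfies*

$$
U_s\uparrow H(q_0)\in(-\infty,+\infty]\qquad\text{as }s\downarrow0 .
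$$

*If this limit is finite, then*

$$
\nu=q_0*\varphi_{\kappa t}.
$$

*Conversely, on $\mathbb T^k$, if $\nu=\rho*\varphi_{\kappa t}$ for a palette $\rho$, then $q_0=\rho$.*

The proof is in Appendix E. If $U_s$ stays bounded, we show that pixels rarely contract faster than $s^{1/4}$. Irregularities of $q_s$ then shrink more slowly than the noise scale $\sqrt s$, so the model eventually resolves them. This forces $\Gamma_s\to0$. By (4), $\Gamma$ must then have been zero all along.

For the original sampler, this gives a sharp threshold.

**Corollary 1 (The probability-flow ODE is critical).** *Suppose that $H(\nu)<\infty$ and that $\nu$ has no real-analytic density. Then, on either space and for every $t>0$, almost surely*

$$
\begin{aligned}
\gamma\le\tfrac12:&\qquad \lim_{n\to\infty}\tfrac1n\log p_s(y(s))\le H(\nu)\quad\text{for all }s\in(0,t],\\
\gamma>\tfrac12:&\qquad \lim_{s\downarrow0}\ \liminf_{n\to\infty}\tfrac1n\log p_s(y(s))=+\infty .
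\end{aligned}
$$

*The second line holds more generally whenever $\nu$ is not of the form $\rho*\varphi_{\kappa t}$ with $H(\rho)<\infty$.*

> On these palettes, any constant excess weight on the score gives an unbounded gain in log-likelihood per pixel over ordinary sampling.

## 5 Flat colours

An atom of $q_0$ is a colour shared, in the limit, by a positive fraction of the pixels. Atoms occur robustly.

**Proposition 1 (Flat colours from the sampler).** *Let $M=\mathbb T^1$, $\gamma>\frac12$, $t>0$, $m\ge1$ and $\varepsilon\in(0,1)$. For a nonempty weakly open set of palettes $\nu$, the output $q_0$ has $m$ distinct atoms, each of mass at least $(1-\varepsilon)/m$. This set has positive probability under $\Pi$.*

The HD-ODE was introduced to approximate the denoising mode, and on the torus we can describe that mode too. Let $\varphi^\circ_t$ be the wrapped Gaussian density. Let $\mathrm{Ent}$ denote Shannon entropy, taken to be infinite for laws that are not purely atomic.

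**Proposition 2 (The exact mode is a quantized image).** *Let $M=\mathbb T^k$, and let $y$ maximize $p_{s|t}(\cdot\mid x)$. Almost surely, every iterated limit point, as $n\to\infty$ and then $s\downarrow0$, of the empirical law of the pairs $(x_i,y_i)$ minimizes*

$$
\mathrm{Ent}(Y)-\mathbb E\log\varphi^\circ_t(X-Y)
$$

*among pairs with $X\sim\nu*\varphi_t$. In every minimizer, $Y$ takes at most $(\max\varphi^\circ_t/\min\varphi^\circ_t)^2$ values. In particular, it is constant for large $t$.*

Both proofs are in Appendix F.

## 6 Discussion

**Source of the effect.** If the model knew the palette, so that $\Pi=\delta_\nu$, the log-likelihood per pixel could never exceed $\log\|\nu\|_\infty$. The divergence requires uncertainty about the palette. Any fixed amount of prior mass near a sharper palette suffices, because $n$ pixels outweigh it.

**What is not proved.** We do not bound the number of colours in Theorem 3(b) uniformly as $s\downarrow0$. The conclusion $H(q_0)=\infty$ excludes every $L^p$ density with $p>1$, but does not by itself make $q_0$ singular. Uniqueness for $\gamma>\frac12$ is proved only on the torus.

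**Limitations.** Exchangeable models describe colours and patch statistics, but not the arrangement of patches. Our results are asymptotic, and we make no claim about trained networks.

## 7 Related Work

**High-density sampling.** Karczewski et al. (2025a) introduced the HD-ODE and proved that it finds the mode for Gaussian data. Karczewski et al. (2025b) control the log-density by adaptively rescaling the score. Karras et al. (2024) and Park et al. (2024) report simplified images under score scaling or reduced temperature. Kadkhodaie et al. (2026) study the related inference of the noise level from a single image. We know of no earlier determination of the large-image limit of (1) for general palettes.

**Empirical Bayes and rate–distortion.** Problem (2) is nonparametric maximum likelihood (Kiefer and Wolfowitz, 1956; Lindsay, 1983). It is equivalent to a rate–distortion problem; see Yang et al. (2023). Its optimality conditions are classical, and the analyticity argument for discrete support goes back to Fix (1978) and Rose (1994). That rich Bayesian mixtures adapt to the empirical distribution is also known (Datta, 1991; Kontoyiannis and Zhang, 2002). In those works the data stay fixed, whereas in (3) the fitted mixture moves them. The objective in Proposition 2 is entropy-constrained quantization (Chou et al., 1989), for which György et al. (2003) studied finiteness of the codebook.

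**Backward heat flows.** Mean shift (Fukunaga and Hostetler, 1975) moves points along a kernel estimate of their own score. Smart et al. (2026) connect such dynamics to empirical Bayes and reverse diffusion. They prove recovery for a class of priors defined by convergence of the mean-field flow, and verify that it contains the Gaussians. Our flow arises from exact diffusion scores, and we follow it past the time at which deconvolution fails.

**Techniques.** Logarithmic interpolation for Gaussian mixtures appears in Jiang and Zhang (2009). Appendix E adapts the commutator method of DiPerna and Lions (1989) and the use of dyadic entropy to count holes in a measure (see Shmerkin, 2011).

## 8 Conclusion

For exchangeable images, the HD-ODE repeatedly fits a palette to its own output. It can keep the log-likelihood per pixel bounded only by exactly removing a Gaussian factor from the original palette. When that factor is absent, the inferred colours become singular and the likelihood diverges. No cartoon needs to be present in the data.

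## Appendix A. Notation and the inferred palette

We use three standard properties of $H$ on laws with finite second moment. It satisfies Gibbs' inequality $H(q)\ge\int\log f\,dq$ for every probability density $f$. It does not increase under convolution. It is lower semicontinuous under $W_2$ convergence.

Let $f=\mu*\varphi_s$ and $u=\log f$. Given $y$, draw $X\in\mathbb R^k$ from $\varphi_s(y-x)\mu(dx)/f(y)$ and put $\xi=(X-y)/\sqrt s$. Then

$$
\frac{f(y+\sqrt s z)}{f(y)}=e^{-|z|^2/2}\,\mathbb E[e^{z\cdot\xi}\mid y],\quad
\sqrt s\,\nabla u(y)=\mathbb E[\xi\mid y],\quad
I+s\nabla^2u(y)=\mathrm{Cov}(\xi\mid y). \tag{5}
$$

In particular $\nabla^2u\succeq-I/s$. We call this *semiconvexity*.

Let $\ell(\mu;s,q)=\int\log(\mu*\varphi_s)\,dq$, with $\mu$ in the vaguely compact space $\mathcal S$ of subprobability measures. Vague convergence implies locally uniform convergence of $\mu*\varphi_s$ and its derivatives. Truncating the logarithm from below therefore shows that $\ell$ is jointly upper semicontinuous, with the weak topology on $q$.

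For $\mu$ in a tight family of palettes, $\mu*\varphi_s(y)\ge ce^{-|y|^2/s}$. So on palettes, $\ell$ is jointly continuous for weak convergence of $\mu$ and $W_2$ convergence of $q$.

**Lemma 2.** *If $q$ has a density and finite second moment, then (2) has a unique maximizer $\hat\mu$. With $f=\hat\mu*\varphi_s$,*

$$
\int\frac{\mu*\varphi_s}{f}\,dq\le1\quad\text{for every palette }\mu. \tag{6}
$$

*The function $D=\varphi_s*(q/f)$ is real-analytic, at most $1$, and equal to $1$ on $\operatorname{supp}\hat\mu$. If $D\equiv1$, then $q=f$. Finally, if $Y\sim q$ and $\xi$ is drawn given $Y$ as above, then*

$$
\mathbb Ee^{z\cdot\xi}\le e^{|z|^2/2}\qquad(z\in\mathbb R^k). \tag{7}
$$

*Proof.* A maximizer exists in $\mathcal S$, and it has mass one because rescaling would otherwise improve it. Strict concavity of the logarithm determines $f$ on a set of positive Lebesgue measure. Analyticity determines $f$ everywhere, and the Fourier transform determines $\hat\mu$.

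Differentiating along $(1-\epsilon)\hat\mu+\epsilon\mu$, by monotone convergence, gives (6). Taking $\mu=\delta_x$ gives $D(x)\le1$. Thus $D$ is a Gaussian times an everywhere finite Laplace transform, and is analytic. Since $\int D\,d\hat\mu=1$, it equals $1$ on the support. If $D\equiv1$, uniqueness of Laplace transforms gives $q/f=1$. Applying (6) to translates of $\hat\mu$ and using (5) gives (7). ∎

Along a $W_2$-continuous curve of densities $q_s$, uniqueness and the continuity properties of $\ell$ make $\hat\mu_s$ continuous. Hence $u_s(y)$ and its spatial derivatives are jointly continuous for $s>0$.

## Appendix B. Proof of Theorem 1

Work on the almost sure event that the empirical law of $x$ and its second moment converge. Constants are uniform for $s\in[\epsilon,t]$. Let $q^n_s$ be the empirical law of $y(s)$. Put $f_\mu=\mu*\varphi_s$ and $\ell_n(\mu)=\ell(\mu;s,q^n_s)$. The posterior on palettes is $\Pi_n\propto e^{n\ell_n}\Pi$, and

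$$
\nabla_i\log p_s(y)=\int\nabla\log f_\mu(y_i)\,\Pi_n(d\mu). \tag{8}
$$

**Compactness.** We claim that

$$
\int\frac1n\sum_i|\nabla\log f_\mu(y_i)|^2\,\Pi_n(d\mu)\le C\big(1+|y|^2/n\big). \tag{9}
$$

On the torus the integrand is bounded. On $\mathbb R^k$, we have $\mathbb E[e^{|\xi|^2/2}\mid y_i]=\varphi_s(0)/f_\mu(y_i)$. Jensen's inequality then gives

$$s|\nabla\log f_\mu|^2\le2\log(\varphi_s(0)/f_\mu).$$

Also,

$$\int\ell_n\,d\Pi_n\ge\tfrac1n\log p_s(y)\ge-C(1+|y|^2/n).$$

The first inequality is $\mathrm{KL}(\Pi_n\|\Pi)\ge0$. The second follows by restricting $\Pi$ to a tight set of positive mass. This proves (9).

By (8), (9) and Grönwall's inequality, the solution exists on $(0,t]$, and $|y(s)|^2/n$ and $|\dot y(s)|^2/n$ are bounded on $[\epsilon,t]$. The empirical path laws are therefore tight for locally uniform convergence. Let $Y$ be a subsequential limit, with marginals $q_s$. By Fatou's lemma, it is locally Lipschitz in $L^2$.

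**Densities.** By (8) and semiconvexity,

$$|y_i(t)-y_j(t)|\le(t/s)^\gamma|y_i(s)-y_j(s)|.$$

This inequality passes to any two paths in the support of the limit. Thus $Y_t$ is a Lipschitz function of $Y_s$. Lipschitz maps send null sets to null sets, and $Y_t$ has a density, so $Y_s$ has one too.

**Posterior concentration.** Fix $s$ and $\eta>0$. By continuity and full support, the palettes with $\ell(\mu;s,q_s)>U_s-\eta$ have positive prior mass. For $\Pi$-almost every $\mu$, the standing assumption gives $|\log f_\mu(y)|\le C_\mu(1+|y|)$. Bounded second moments then give $\ell_n(\mu)\to\ell(\mu;s,q_s)$. By Fatou's lemma,

$$\liminf\tfrac1n\log p_s(y(s))\ge U_s-\eta.$$

For closed $F\subset\mathcal S$, upper semicontinuity gives $\limsup\sup_F\ell_n\le\max_F\ell(\cdot;s,q_s)$. Taking $F=\mathcal S$ proves part 1. Taking complements of neighbourhoods of $\hat\mu_s$ shows that $\Pi_n\to\delta_{\hat\mu_s}$.

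**The equation.** Fix $R$ and a small neighbourhood $O$ of $\hat\mu_s$. By (8), (9) and Cauchy–Schwarz,

$$
\frac1n\sum_{|y_i|\le R}|\nabla_i\log p_s-\nabla u_s(y_i)|
\le\sup_{\mu\in O,\,|z|\le R}|\nabla\log f_\mu(z)-\nabla u_s(z)|+C_R\,\Pi_n(O^c)^{1/2}.
$$

So the left side tends to zero for each $s$. It is also bounded uniformly on $[\epsilon,t]$. Now consider the bounded continuous path functional

$$
\min\Big\{1,\ \Big|z_s-z_t-\gamma\int_s^t\nabla u_r(z_r)\,dr\Big|\Big\}.
$$

Its empirical mean tends to zero, by dominated convergence for paths bounded by $R$ and by tightness for the rest. Hence $Y$ satisfies (3).

**The clean image.** Given $\mu\sim\Pi_n$, the clean pixels are independent with laws $\varphi_s(y_i-x)\mu(dx)/f_\mu(y_i)$. For continuous compactly supported $\chi$, their empirical mean of $\chi$ has conditional variance $O(1/n)$. Its conditional mean converges in probability to $\int\chi D\,d\hat\mu_s=\int\chi\,d\hat\mu_s$. ∎

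## Appendix C. Proof of Theorem 2

Take two solutions $Y,\tilde Y$ on $[\epsilon,t]$, for palettes $\nu,\tilde\nu$. On this interval, all wrapped Gaussian mixtures are bounded above and below and have uniformly bounded derivatives of each order. Each solution is therefore the image of its initial point under a diffeomorphism, and $c\le q_s,\tilde q_s\le C$.

Put $d_s=\|Y_s-\tilde Y_s\|_2$, and couple the initial points so that $d_t\le W_2(\nu,\tilde\nu)$. Fix $s$ and let $v=u_s-\tilde u_s$. By (6), $\int e^{-v}dq_s\le1$. Since $v$ is bounded,

$$
\int v\,dq_s\ge\int(e^{-v}-1+v)\,dq_s\ge c\|v\|_2^2 .
$$

Optimality of $\tilde f_s$ gives $\int v\,d\tilde q_s\le0$. By Taylor's formula,

$$
c\|v\|_2^2\le\mathbb E[v(Y_s)-v(\tilde Y_s)]\le C\big(\|\nabla v\|_2\,d_s+d_s^2\big). \tag{10}
$$

The $j$th Fourier coefficient of $f_s-\tilde f_s$ has modulus at most $2e^{-2\pi^2s|j|^2}$. Splitting at frequency $N\ge1$ gives

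$$
\|\nabla v\|_2\le C\|f_s-\tilde f_s\|_{H^1}\le C\big(N\|v\|_2+e^{-cN^2}\big).
$$

Combining this with (10) yields $\|\nabla v\|_2\le C(N^2d_s+e^{-cN^2})$. Take $N^2$ to be a large multiple of $\log(e+1/d_s)$, or let $N\to\infty$ if $d_s=0$. Then (3) gives, for almost every $s$,

$$
|\dot d_s|\le C(\|\nabla v\|_2+d_s)\le C\,d_s\log(e+1/d_s).
$$

Since $\int_0^1 dr/(r\log(e+1/r))=\infty$, Osgood's lemma gives uniqueness and continuous dependence on $[\epsilon,t]$. ∎

## Appendix D. Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* By (5), $g_s=k-\mathbb E|\xi|^2$ and $\beta_s\le\mathbb E|\xi|^2$. Expanding (7) at zero gives $\mathbb E|\xi|^2\le k$. This proves the two inequalities. Also

$$\|\dot Y_s\|_2=\gamma\sqrt{\beta_s/s}\le\gamma\sqrt{k/s},$$

so $Y$ is locally Lipschitz in $L^2$ and $Y_0$ exists.

The solution map from time $t$ to time $s$ is a diffeomorphism on its open domain, which has full $q_t$-measure. Liouville's formula gives

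$$\log q_s(Y_s)=\log q_t(Y_t)-\gamma\int_s^t\Delta u_r(Y_r)\,dr.$$

By (5), $r\,\mathbb E|\Delta u_r(Y_r)|\le2k$, so we may take expectations:

$$
H(q_s)=H(q_t)+\gamma\int_s^t(\beta_r+g_r)\frac{dr}r. \tag{11}
$$

To differentiate $U$, use $\hat\mu_s$ as a competitor at a nearby time $s'$. Draw $X$ given $Y_s$ as in Appendix A, conditionally independently of the rest of the path. By Jensen's inequality,

$$
\begin{aligned}
U_{s'}-U_s&\ge\mathbb E\log\frac{\varphi_{s'}(Y_{s'}-X)}{\varphi_s(Y_s-X)}\\
&=\mathbb E\big[\nabla u_s(Y_s)\cdot(Y_{s'}-Y_s)\big]-\frac{g_s}{2s}(s'-s)+O(|s'-s|^2),
\end{aligned}
$$

with a locally uniform error. Exchanging $s$ and $s'$ shows that $U$ is locally Lipschitz. Letting $s'\to s$ from both sides gives $-s\dot U_s=\gamma\beta_s+g_s/2$ almost everywhere. This is the first identity in (4). The second follows from (11) and $\Gamma_t=0$. ∎

*Proof of Theorem 3.* Suppose that $\Gamma=0$ on $[s,t]$. Then $q_r=f_r$ there, and (3) gives $\partial_rq_r=\gamma\Delta q_r$. Taking Fourier transforms,

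$$
\nu*\varphi_t=q_s*\varphi_{2\gamma(t-s)}=\hat\mu_s*\varphi_{t+\kappa(t-s)}. \tag{12}
$$

For (c), identity (4) gives $\Gamma\le0$, hence $\Gamma\equiv0$. Cancel the common Gaussian factor in (12).

For (b), if $\Gamma_s=0$, then (4) gives $\Gamma=0$ on $[s,t]$. By (12), $\nu=\hat\mu_s*\varphi_{\kappa(t-s)}$, which is excluded. So $q_s\ne f_s$. By Lemma 2, $1-D$ is a nonzero analytic function that vanishes on $\operatorname{supp}\hat\mu_s$.

For (a), the densities $q_r=\rho*\varphi_{\kappa(r-s)+r}$ solve $\partial_rq_r=\gamma\Delta q_r$ on $[s,t]$, and $q_t=\nu*\varphi_t$. By Gibbs' inequality their inferred palettes are $\rho*\varphi_{\kappa(r-s)}$. The flow of $-\gamma\nabla\log q_r$ therefore solves (3) on $[s,t]$. By Appendix C, it is the only solution. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

By (4), $U_s$ and $\Gamma_s$ increase to limits $U_0$ and $\Gamma_0$ as $s\downarrow0$. Put

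$$e_s=\mathbb E|Y_s-Y_0|^2/s.$$

### E.1 Comparing the likelihood with the output entropy

Use $q_s$ itself as a competitor in (2). Jensen's inequality gives

$$
U_s\ge\int\log(q_s*\varphi_s)\,dq_s\ge H(q_s*\varphi_{s/2}).
$$

By lower semicontinuity,

$$
H(q_0)\le U_0. \tag{13}
$$

Semiconvexity and Gibbs' inequality give

$$
\frac d{ds}\mathbb E|Y_s-Y_0|^2
=2\gamma\,\mathbb E[\nabla u_s(Y_s)\cdot(Y_0-Y_s)]
\le2\gamma\big(H(q_0)-U_s\big)+\gamma e_s .
$$

The speed bound in Appendix D gives $e_s\le4\gamma^2k$. If $U_0=\infty$ and $H(q_0)<\infty$, the derivative above would be negative for all small $s$. This is impossible for a nonnegative function that tends to zero at $s=0$. Thus $U_0=\infty$ implies $H(q_0)=\infty$.

**Assume from now on that $U_0<\infty$.** Then $H(q_0)<\infty$, and $\int_0^t\beta_s\,ds/s<\infty$ by (4). By Cauchy–Schwarz,

$$
e_s\le\frac{\gamma^2}s\Big(\int_0^s\sqrt{\beta_r/r}\,dr\Big)^2
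\le\frac{2\gamma^2}{\sqrt s}\int_0^s\frac{\beta_r}{\sqrt r}\,dr .
$$

Consequently,

$$
e_s\to0,\qquad
\int_0^te_s\frac{ds}s\le4\gamma^2\int_0^t\beta_s\frac{ds}s<\infty. \tag{14}
$$

### E.2 Strong contraction is rare

Let

$$
B_s=\big\{y:\ \lambda_{\min}\big(\gamma s\nabla^2u_s(y)\big)<-\tfrac14\big\}.
$$

**Lemma 3.** *There is $\eta=\eta(k,\gamma)\in(0,1)$ such that, for every $y\in B_s$, the ball $B(y,\sqrt s)$ contains a ball of radius $\eta\sqrt s$ on which $\sqrt s\,|\nabla u_s|\ge\eta$.*

*Proof.* Rescale to $s=1$ and $y=0$, and let $u$ be the logarithm of any Gaussian mixture. Suppose that $\eta<1/6$ and that every ball of radius $\eta$ in $B(0,1)$ contains a point where $|\nabla u|<\eta$.

Let $|x|\le\frac12$ and $v=\nabla u(x)\ne0$. Choose such a point $z$ within distance $\eta$ of $x+2\eta v/|v|$. Semiconvexity gives

$$
\eta|v|\le v\cdot(z-x)\le\nabla u(z)\cdot(z-x)+|z-x|^2\le12\eta^2 .
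$$

So $|\nabla u|\le12\eta$ on $B(0,\frac12)$.

Now take a sequence of counterexamples with $\eta\to0$. By (5), the moment generating function of $\xi$ given $y=0$ converges to $e^{|z|^2/2}$ on this ball. Its covariance therefore tends to $I$, so $\nabla^2u(0)\to0$. This contradicts $0\in B_1$. ∎

**Lemma 4.** *If $U_0<\infty$, then $\int_0^tq_s(B_s)\,ds/s<\infty$.*

*Proof.* Shift the dyadic grids by a common uniform vector in $[0,1)^k$. Let $\mathcal D_j$ be the resulting partition of $M$ into cubes of side $2^{-j}$, and put

$$
H_j=\sum_{Q\in\mathcal D_j}q_0(Q)\log\frac{q_0(Q)}{|Q|}.
$$

By Jensen's inequality, $H_j$ is nondecreasing and at most $H(q_0)$. The second moment of $q_0$ bounds $H_0$ from below, uniformly in the shift.

For small $s$, choose $j$ with $4k\sqrt s\le2^{-j}<8k\sqrt s$. Call $Q\in\mathcal D_j$ *marked* if it contains $B(y,\sqrt s)$ for some $y\in B_s$. Any fixed ball of radius $\sqrt s$ lies in a single cube with probability at least $\frac12$. Markov's inequality for $|Y_s-Y_0|$ therefore gives

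$$
q_s(B_s)\le e_s+2\,\mathbb E_{\rm shift}\sum_{Q\text{ marked}}q_0(Q). \tag{15}
$$

Fix an integer $L$ with $2^L\ge16k^{3/2}/\eta$. Each marked $Q$ contains a ball supplied by Lemma 3. Choose a cube $Q'\in\mathcal D_{j+L}$ inside the concentric ball of half the radius. If $Y_0\in Q'$, then either $|Y_s-Y_0|\ge\eta\sqrt s/2$ or $\sqrt s|\nabla u_s(Y_s)|\ge\eta$. The cubes $Q'$ are disjoint, so

$$
\sum_{Q\text{ marked}}q_0(Q')\le\frac{4e_s+\beta_s}{\eta^2}.
$$

This controls the total mass of the marked cubes with $q_0(Q')\ge2^{-kL-1}q_0(Q)$.

In every other marked cube, the conditional distribution on its $2^{kL}$ subcubes is at total variation distance at least $2^{-kL-1}$ from uniform. By the entropy chain rule and Pinsker's inequality, that cube contributes at least $c\,q_0(Q)$ to $H_{j+L}-H_j$. All other contributions are nonnegative. Hence

$$
\sum_{Q\text{ marked}}q_0(Q)\le C\big(e_s+\beta_s+H_{j+L}-H_j\big).
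$$

Each $j$ is used on a set of $ds/s$-measure at most $\log4$, and

$$\sum_{j\ge0}(H_{j+L}-H_j)\le L\big(H(q_0)-H_0\big).$$

Integrating (15) and using (14) completes the proof. ∎

### E.3 No entropy is lost in the limit

We show that $H(q_0)\ge\lim_{s\downarrow0}H(q_s)$. The method is to smooth $q_s$ at a scale that starts arbitrarily small and then shrinks more slowly than $\sqrt s$.

Let $Z\sim\mathcal N(0,I)$ be independent of the flow. Fix $s_1\in(0,t]$ and $\delta_1>0$. For $s\le s_1$, define

$$
\delta=\delta_1(s/s_1)^{1/4},\qquad \theta=\delta/\sqrt s,\qquad W=W_s=Y_s+\delta Z .
$$

Let $h$ be the density of $W$ on $M$, and put

$$F_s=H(h),\qquad w=\delta\nabla\log h(W)=-\mathbb E[Z\mid W].$$

On the torus, the conditioning is modulo $\mathbb Z^k$. For any square-integrable $W'$, Gibbs' inequality and semiconvexity of $\log h$ give

$$
H(\mathrm{law}\,W')\ge F_s+\frac1\delta\mathbb E[w\cdot(W'-W)]-\frac{\mathbb E|W'-W|^2}{2\delta^2}. \tag{16}
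$$

Take $W'=W_{s'}$ and argue as we did for $U$. This shows that $F$ is locally Lipschitz. Writing $a=\gamma s\nabla u_s$ and $Y=Y_s$, we obtain, for almost every $s$,

$$
-s\dot F_s=\frac1\delta\mathbb E[w\cdot a(Y)]+\frac14\mathbb E|w|^2. \tag{17}
$$

**Oscillation of the Hessian.** Put $A=\nabla a$ and

$$\Omega=\sup_{0\le\lambda\le1}\|A(Y+\lambda\delta Z)-A(Y)\|.$$

We claim that there are $C,\theta_0>0$, depending only on $k$ and $\gamma$, such that

$$
\|\Omega\|_2\le C\theta\qquad\text{whenever }\theta\le\theta_0. \tag{18}
$$

Let $\Lambda(z)=\log\mathbb E[e^{z\cdot\xi}\mid Y]$. By (5), $A(Y+\sqrt sz)=\gamma(\nabla^2\Lambda(z)-I)$. Third cumulants are bounded by a constant times third absolute moments. Together with Jensen's inequality, this gives

$$
\|\nabla^3\Lambda(z)\|\le C\,\mathbb E[|\xi|^3e^{z\cdot\xi}\mid Y]\;\mathbb E[e^{-z\cdot\xi}\mid Y].
$$

By Hölder's inequality and (7), the $L^2$ norm of the right side is at most $Ce^{C|z|^2}$. Also

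$$\Omega\le\gamma\theta|Z|\int_0^1\|\nabla^3\Lambda(\lambda\theta Z)\|\,d\lambda.$$

Since $Z$ is independent of $Y$, we get $\mathbb E\Omega^2\le C\theta^2\,\mathbb E[|Z|^2e^{C\theta^2|Z|^2}]$. This proves (18).

By (7), $a(Y)$ and $A(Y)$ have all moments, and so does $w$. With (18), this justifies the expectations and the integration by parts below.

**The commutator.** Taylor's formula gives

$$a(Y)=a(W)-\delta A(W)Z+R,\qquad |R|\le2\delta|Z|\Omega.$$

Integration by parts gives

$$
\frac1\delta\mathbb E[w\cdot a(W)]=-\mathbb E\operatorname{tr}A(W)
\ge\gamma(\beta_s+g_s)-k\,\mathbb E\Omega\ge-k\,\mathbb E\Omega .
$$

Conditioning on $W$ gives $-\mathbb E[w\cdot A(W)Z]=\mathbb E[w\cdot A(W)w]$.

Let $b(W)=\big(-\lambda_{\min}(A(W))-\frac14\big)_+$. Since $A\succeq-\gamma I$, we have $b(W)\le\gamma\mathbf 1_{B_s}(Y)+\Omega$. Also $|w|^2\le\mathbb E[|Z|^2\mid W]$. Therefore

$$
\mathbb E[w\cdot A(W)w]+\tfrac14\mathbb E|w|^2
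\ge-\mathbb E[b(W)|Z|^2]
\ge-\gamma k\,q_s(B_s)-\mathbb E[\Omega|Z|^2].
$$

The term involving $R$ is at most $C\|\Omega\|_2$ in absolute value. Substituting these bounds into (17), we find

$$
-s\dot F_s\ge-\gamma k\,q_s(B_s)-C\theta\qquad\text{whenever }\theta\le\theta_0. \tag{19}
$$

**Taking limits.** Fix $\varepsilon\le\theta_0$ and take $\delta_1<\varepsilon\sqrt{s_1}$. Since $\theta$ is proportional to $s^{-1/4}$, it reaches $\varepsilon$ at a time $s_2<s_1$, and $\int_{s_2}^{s_1}\theta\,ds/s\le4\varepsilon$. Integrating (19),

$$
F_{s_2}\ge F_{s_1}-\gamma k\int_0^{s_1}q_s(B_s)\frac{ds}s-C\varepsilon .
$$

Now apply (16) at time $s_2$, with $W'=Y_0+\delta Z$:

$$
H(q_0)\ge H(q_0*\varphi_{\delta^2})
\ge F_{s_2}-\frac{\sqrt{k\,e_{s_2}}}\varepsilon-\frac{e_{s_2}}{2\varepsilon^2}.
$$

Let $\delta_1\to0$ with $s_1$ and $\varepsilon$ fixed. Then $s_2\to0$, so $e_{s_2}\to0$ by (14). Also $\liminf F_{s_1}\ge H(q_{s_1})$. Letting $\varepsilon\to0$ next gives

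$$
H(q_0)\ge H(q_{s_1})-\gamma k\int_0^{s_1}q_s(B_s)\frac{ds}s .
$$

Finally let $s_1\to0$. By Lemma 4,

$$H(q_0)\ge U_0+\Gamma_0.$$

Comparing with (13), we conclude that $H(q_0)=U_0$ and $\Gamma_0=0$.

By monotonicity, $\Gamma\equiv0$. Letting $s\to0$ in (12) gives $\nu*\varphi_t=q_0*\varphi_{2\gamma t}$, and hence $\nu=q_0*\varphi_{\kappa t}$.

For the converse on the torus, Theorem 3(a) gives $q_s=\rho*\varphi_{2\gamma s}$, which tends to $\rho$. This proves Theorem 4. ∎

### E.4 Proof of Corollary 1

Let $\gamma\le\frac12$. By Theorem 3(c), every palette flow has $U_s=H(\nu*\varphi_{s+|\kappa|(t-s)})\le H(\nu)$. Apply Theorem 1.

Let $\gamma>\frac12$, and work on the event of Theorem 1. If the claim fails, there are $K<\infty$ and times $s_j\downarrow0$ at which the lower limit in $n$ is below $K$. For each $j$, Theorem 1 and monotonicity of $U$ give arbitrarily large $n_j$ such that

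$$\tfrac1{n_j}\log p_{s_i}(y(s_i))<K\qquad\text{for all }i\le j.$$

Choose the $n_j$ increasing. A palette flow obtained along a subsequence of $(n_j)$ has $U_0\le K$. By Theorem 4, $\nu=q_0*\varphi_{\kappa t}$ with $H(q_0)<\infty$. In particular $\nu$ has an analytic density. This contradicts either form of the hypothesis. ∎

## Appendix F. Proofs for Section 5

### F.1 Proof of Proposition 1

**An exact solution.** Take $\nu=\delta_0$, and try $u_s=\log\varphi_s^\circ$ in (3). Jacobi's triple product gives

$$
u_s'(y)=-\sum_{j\ge1}\frac{2\pi\sin2\pi y}{\cosh(2\pi^2s(2j-1))+\cos2\pi y}.
$$

On $(0,\frac12)$ this is negative and increasing in $s$. So $\partial_su_s(y)$ increases with $|y|\le\frac12$. Liouville's formula and $\partial_su=\frac12(u''+u'^2)$ give

$$
\log\frac{q_s}{\varphi^\circ_s}(Y_s)=-\kappa\int_s^t(\partial_ru_r)(Y_r)\,dr .
$$

The flow preserves order, so $q_s/\varphi_s^\circ$ is even and decreasing in $|y|$. By the rearrangement inequality, $D\le D(0)=1$. Jensen's inequality then shows that $\delta_0$ is the inferred palette. Thus we have found the palette flow.

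As $s\downarrow0$, we have $u_s'(y)=-(1+o(1))y/s$ locally uniformly in $|y|<\frac12$. Hence $|Y_s|\le s^{\gamma-o(1)}=o(\sqrt s)$ almost surely. Rescaling space by $m$ and time by $m^2$ gives the corresponding solution for the uniform law $\nu_m$ on $m$ equally spaced points.

**A trapping region.** There is $\varepsilon_0>0$ with the following property. Suppose that $s\le\varepsilon_0$ and that arcs $I_1,\dots,I_m$ have length at most $\varepsilon_0\sqrt s$, mutual distances at least $1/(2m)$, and masses $q_s(I_j)\ge(1-\varepsilon_0)/m$. Then

$$
\gamma su_s''\le-\tfrac12\quad\text{and}\quad\sqrt s\,|u_s'|\le1\qquad\text{on every }I_j. \tag{20}
$$

To prove this, let $\varepsilon_0\to0$. The bound $D\le1$ on $I_j$ gives a point $b_j\in\overline{I_j}$ with $f_s(b_j)/\varphi_s(0)\ge1/m-o(1)$. The function $\sum_j\varphi_s^\circ(\cdot-b_j)/\varphi_s(0)$ is at most $1+o(1)$. At distance at least $r\sqrt s$ from all the $b_j$, it is at most $e^{-r^2/2}+o(1)$.

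So $\hat\mu_s$ puts mass $1/m+o(1)$ within $o(\sqrt s)$ of each $b_j$. It follows that $\mathbb E[\xi^2\mid y]\to0$ uniformly on the arcs. By (5), $su_s''\to-1$ and $\sqrt s\,u_s'\to0$. Since $\gamma>\frac12$, this proves (20).

**Entering the region.** We may assume $\varepsilon\le\varepsilon_0$. For $\nu_m$ and small $s_0$, there are open arcs of length $\varepsilon_0\sqrt{s_0}/2$, with mutual distances above $3/(4m)$ and masses above $(1-\varepsilon)/m$. By Theorem 2, these mass inequalities persist for all $\nu$ in a neighbourhood of $\nu_m$.

Transport the arcs by the flow. Their masses are constant. While (20) holds, their lengths divided by $\sqrt s$ do not increase as $s$ decreases, and each point moves by at most $2\gamma\sqrt{s_0}$. If $4\gamma\sqrt{s_0}<1/(4m)$, the conditions for (20) therefore never fail. The arcs shrink to $m$ distinct points. ∎

### F.2 Proof of Proposition 2

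On the torus, $\ell(\mu;s,q)$ is continuous on a compact space of pairs $(\mu,q)$. Full support therefore implies that $\frac1n\log p_s(y)-U(s,q^n)\to0$ uniformly in $y$, where $q^n$ is the empirical law of $y$.

Every coupling with first marginal $\nu*\varphi_t$ is a limit of empirical laws of pairs $(x_i,y_i)$. Indeed, use a fine grid and assign values $y_i$ in the required proportions within each cell. By Bayes' rule, limit points of the modes as $n\to\infty$ thus minimize

$$
R_s(\mathrm{law}\,Y)+\mathbb E\,c_{t-s}(X-Y),
$$

where $R_s(q)=\log\varphi^\circ_s(0)-U(s,q)$ and $c_r=-\log\varphi^\circ_r$.

Taking $\mu=q$ in (2) gives $R_s(q)\le\mathrm{Ent}(q)$. Conversely, let $s_j\to0$ and $q_j\to q$. Pass to a subsequence along which maximizers $\mu_j$ converge to some $\mu$, and choose $Y_j\sim q_j$ with $Y_j\to Y$ almost surely. The ratios $(\mu_j*\varphi_{s_j})(Y_j)/\varphi^\circ_{s_j}(0)$ are at most one, and their upper limit is at most $\mu(\{Y\})$. By Fatou's lemma and Gibbs' inequality,

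$$
\liminf R_{s_j}(q_j)\ge-\mathbb E\log\mu(\{Y\})\ge\mathrm{Ent}(q).
$$

Since $c_{t-s}\to c_t$ uniformly, every iterated limit point minimizes the stated objective.

Let $\omega=\max c_t-\min c_t$. Comparing a minimizer with a constant $Y$ gives $\mathrm{Ent}(Y)\le\omega$. So $Y$ is purely atomic, and its largest atom has mass $w_1\ge e^{-\omega}$.

Merge any other atom, of mass $w_j$, into the largest. This lowers the entropy by at least $w_j\log(w_1/w_j)$ and raises the cost by at most $w_j\omega$. Minimality gives $w_j\ge w_1e^{-\omega}\ge e^{-2\omega}$, so there are at most $e^{2\omega}$ atoms. Finally, $\omega\to0$ as $t\to\infty$. ∎
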